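# A Short Proof of the Limit Theorem for the Trimmed Mean Group Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trimmed mean group (TMG) estimator of Pesaran and Yang (2026) is designed for panels so short that the individual slope estimators may have infinite variance. Their main theorem states that, with a trimming threshold of order $n^{-\alpha}$, the estimation error multiplied by $n^{(1-\alpha)/2}$ converges in distribution to $N(0,V_\beta)$. This paper proves that theorem using only the Markov and Hölder inequalities. The key observation is that its assumptions force $V_\beta=0$, so that no central limit theorem is needed. The proof covers the whole stated range of $\alpha$ and allows the threshold to be estimated from the data. A separate result, under additional conditions, gives the exact order of the sampling error and a non-degenerate normal limit. An example shows that $t$-tests can fail for values of $\alpha$ that the original theorem allows.

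## 1 Introduction

When slopes vary across the units of a panel and are correlated with the regressors, the fixed effects estimator is in general inconsistent for their mean. A natural alternative is the mean group estimator of Pesaran and Smith (1995), which averages the unit-specific least squares estimates. In very short panels, however, some units have nearly singular design matrices, and their estimates can dominate the average.

Chamberlain (1992) showed that regular estimation in this model requires more time periods than coefficients. Graham and Powell (2012) (GP) treat the boundary case by discarding units whose design determinant is small. Sasaki and Ura (2026) and Chen, Jin and Ren (2026) use local polynomials to correct the resulting bias. Small denominators raise the same problem in inverse probability weighting, as studied by Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2026).

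Pesaran and Yang (2026) (PY) keep every unit, but shrink the estimates of those whose determinant $d_i$ lies below a threshold $a_n$. Their Theorem 1 gives the limiting distribution of the resulting TMG estimator. Their proof, the only one known to us, has three parts:

- a lemma on truncated moments of $d_i$, obtained from the mean value theorem;
- a lemma bounding the variances and higher moments of the shrunken errors;
- a recentring of the weights, followed by a central limit theorem for triangular arrays.

These calculations treat the threshold as non-random, although the theorem sets it using the sample mean of $d_i$.

In this paper we give a proof of less than a page that needs none of these parts. The scaled variance contributed by unit $i$ is at most a uniformly integrable variable times $\min(1,a_n/d_i)$. This factor tends to zero in probability, simply because $d_i>0$ and $a_n$ tends to zero. The one bound shows both that the scaled sampling error vanishes and that PY's matrix $V_\beta$ is zero. This happens in every model satisfying their assumptions, so no case of their theorem is left out.

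A degenerate limit cannot justify confidence intervals. We therefore add a second theorem, not used in the proof of the first, which gives a standard normal limit for the studentized estimator under further conditions.

The separation of slope heterogeneity from sampling error, the use of the adjugate matrix, and the condition on $\alpha$ are taken from PY. The fact that $a\,E(d^{-1}1\{d>a\})\to0$ as $a\downarrow0$ is elementary, and is implicit in the variance formula of Ma and Wang (2020) for trimmed inverse weighting. What we add is its consequence for PY's theorem. Our second theorem adapts the standard argument for trimmed inverse weighting to the TMG estimator. Its rates have counterparts, for other estimators, in GP, Ma and Wang (2020), Dorn (2026) and Chen, Jin and Ren (2026).

Section 2 describes the model, the estimator and the assumptions. Section 3 states the two theorems and gives examples, and Section 4 concludes. The proofs are in a mathematical appendix.

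**Notations:** $K$ and $c$ are positive finite constants that do not depend on $i$ or $n$ and may change from line to line. $\|\cdot\|$ is the Euclidean or spectral norm, and $A\succeq B$ means that $A-B$ is positive semi-definite. We write $f_n\asymp g_n$ if $f_n/g_n$ and $g_n/f_n$ are both bounded, and $f_n\asymp_p g_n$ if both are bounded in probability. Sums run over $i=1,\dots,n$, and $T$ is fixed as $n\to\infty$.

## 2 Heterogeneous panels and the TMG estimator

Consider the model

$$y_i=\alpha_i\tau_T+X_i\beta_i+u_i,\qquad \beta_i=\beta_0+\eta_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\tau_T$ is a $T\times1$ vector of ones, $X_i$ is $T\times k'$, and $T\ge k=k'+1$. Let $M_T=I_T-T^{-1}\tau_T\tau_T'$ and $\Psi_i=X_i'M_TX_i$, and put

$$d_i=\det(\Psi_i),\qquad A_i=\operatorname{adj}(\Psi_i),\qquad R_i=M_TX_i\Psi_i^{-1}.$$

The least squares estimator for unit $i$ is $\hat\beta_i=R_i'y_i=\beta_i+\xi_i$, where

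$$\xi_i=R_i'u_i,\qquad R_i'R_i=A_i/d_i. \tag{2.2}$$

The TMG estimator is the weighted average

$$\hat\beta_{TMG}=\frac{1}{n\bar w_n}\sum w_i\hat\beta_i,\qquad w_i=\min(1,d_i/a_n),\qquad \bar w_n=\frac1n\sum w_i. \tag{2.3}$$

In PY's notation, $w_i=1+\delta_i$. The threshold is $a_n=C_nn^{-\alpha}$, where $\alpha>0$ and $C_n$ is a positive function of $D=(d_1,\dots,d_n)$ with $C_n\to_pC\in(0,\infty)$. This covers non-random thresholds as well as PY's choice $C_n=\bar d_n=n^{-1}\sum d_i$.

**Assumption 1 (errors and regressors).** *Given $X=(X_1,\dots,X_n)$, the $u_i$ are independent with zero means. For some $p\in(1,2]$, $E(\|u_i\|^{2p}\mid X_i)\le K$. Also, $E\|A_i\|^2\le K$.*

**Assumption 2 (tail of the determinants).** *The $d_i$ are independent draws from a distribution function $F_d$ with $F_d(0)=0$ and $F_d(t)=O(t^{\alpha_p})$ as $t\downarrow0$, for some $\alpha_p>0$.*

**Assumption 3 (correlated slopes).** *The pairs $(d_i,\eta_i)$ are independent over $i$, and*

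$$\eta_i=\mu_i+\epsilon_i,\qquad \mu_i=B_i\{g(d_i)-E[g(d_i)]\},$$

*where $g$ is bounded, the $B_i$ are non-random with $\|B_i\|\le K$, $E(\epsilon_i\mid d_i)=0$, and $E\|\epsilon_i\|^4\le K$.*

**Remark 1.** These conditions are contained in Assumptions 1, 5 and 6 of PY, with the tail condition read as in their Remark 5. Their other hypotheses are not needed for Theorem 1 below. These include a smooth density for $d_i$, differentiability of $g$, a lower bound on the error variances, and $\alpha_p\le2$.

**Remark 2.** PY state the cross-sectional independence of $d_i$ and of $\eta_i$ separately. Their proof uses it jointly, when it treats $(1+\delta_i)\eta_i$ as independent over $i$. Assumption 3 makes this explicit, and Example 2 shows that their theorem would be false otherwise.

## 3 Asymptotic properties of the TMG estimator

### 3.1 The limit theorem

Substituting $\hat\beta_i=\beta_0+\mu_i+\epsilon_i+\xi_i$ in (2.3) gives

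$$\hat\beta_{TMG}-\beta_0=b_n+\frac{1}{n\bar w_n}\sum(\mu_i+w_i\epsilon_i)+\frac{1}{n\bar w_n}\sum w_i\xi_i, \tag{3.1}$$

where

$$b_n=-\frac{1}{n\bar w_n}\sum(1-w_i)\mu_i.$$

The three terms are due to trimming, slope heterogeneity and the regression errors, respectively. The following result contains Theorem 1 of PY.

**Theorem 1 (Limiting distribution of the TMG estimator).** *Suppose that Assumptions 1–3 hold and $\alpha>1/(1+2\alpha_p)$. Then*

$$n^{(1-\alpha)/2}\big(\hat\beta_{TMG}-\beta_0\big)\to_dN(0,V_\beta), \tag{3.2}$$

*where, with $H_i=E(u_iu_i'\mid X_i)$,*

$$V_\beta=C^{-1}\lim_{n\to\infty}\frac1n\sum E\big[a_n1\{d_i>a_n\}R_i'H_iR_i\big]. \tag{3.3}$$

*Moreover, the limit in (3.3) always exists and equals zero, so that $N(0,V_\beta)$ is the point mass at the origin.*

The proof is in sub-section A.1 of the appendix.

**Remark 3.** PY show that the shrunken units make no contribution to the limiting variance. For the remaining units they use $d_i^{-2}1\{d_i>a_n\}\le a_n^{-2}$. This bound treats every such unit as if it lay at the threshold, whereas the fraction of units within any fixed multiple of $a_n$ tends to zero. That is why the factor $n^{(1-\alpha)/2}$ is too small to produce a non-degenerate limit.

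### 3.2 Exact order of the sampling error and inference

PY compute standard errors from

$$\hat V_n=\frac{1}{n(n-1)\bar w_n^2}\sum\big(w_i\hat\beta_i-\hat\beta_{TMG}\big)\big(w_i\hat\beta_i-\hat\beta_{TMG}\big)'.$$

To study the studentized estimator we impose one more assumption.

**Assumption 4 (non-degeneracy).**

*(a) The triples $(X_i,u_i,\eta_i)$ are independent over $i$, $E(u_i\mid X_i,\eta_i)=0$, and $H_i\succeq cI_T$.*

*(b) $F_d(t)/t^{\alpha_p}$ has a positive limit as $t\downarrow0$.*

*(c) For some $t_0>0$, $E(A_i\mid d_i)\succeq cI_{k'}$ and $E(\|A_i\|^2\mid d_i)\le K$ on the event $\{d_i\le t_0\}$.*

Part (c) is automatic with one regressor, since then $A_i=1$. Define

$$v_n=\begin{cases}n^{\alpha(1-\alpha_p)},&\alpha_p<1,\\ \ln n,&\alpha_p=1,\\ 1,&\alpha_p>1.\end{cases}$$

**Theorem 2 (Studentized TMG estimator).** *Suppose that Assumptions 1–4 hold and $0<\alpha<1$. Then every eigenvalue of $\hat V_n$ is $\asymp_pv_n/n$, and*

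$$\hat V_n^{-1/2}\big(\hat\beta_{TMG}-\beta_0-b_n\big)\to_dN(0,I_{k'}). \tag{3.4}$$

*The term $b_n$ can be omitted from (3.4) if*

$$\alpha>\frac{1}{\alpha_p+\max(1,\alpha_p)}. \tag{3.5}$$

The proof is in sub-section A.2 of the appendix.

**Remark 4.** For $\alpha_p=1/2$, the standard errors are of order $n^{-(1/2-\alpha/4)}$ and (3.5) reads $\alpha>2/3$. With the GP bandwidth $h_n\asymp a_n^{1/2}$, these are GP's rate $\sqrt{nh_n}$ and their condition $nh_n^3\to0$.

PY's simulations for $T=2$ point to the same rate. In their Table 4, raising $n$ from 1,000 to 10,000 lowers the root mean squared error from 0.299 to 0.116 when $\alpha=1/3$, and from 0.395 to 0.165 when $\alpha=1/2$. The implied exponents are 0.41 and 0.38. The corresponding values of $1/2-\alpha/4$ are 0.417 and 0.375, while those of $(1-\alpha)/2$ are 0.333 and 0.25.

**Example 1 (the conditions on $\alpha$).** Let $T=2$, $k'=1$, $C_n=\bar d_n$ and $0<\alpha<1$, and let all regressors and errors be independent $N(0,1)$ variables. Then $d_i\sim\chi_1^2$ and $\alpha_p=1/2$. Take $\eta_i=\mu_i=e^{-d_i}-3^{-1/2}$. Assumptions 1–4 hold, as do PY's assumptions for their Theorem 1.

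The number of units with $d_i\le n^{-\alpha}/4$ is binomial, with mean of order $n^{1-\alpha/2}$. With probability tending to one, these units have $w_i\le1/2$, and every unit with $w_i<1$ has $\mu_i>1/4$. Together with the upper bound (A.1), this gives $|b_n|\asymp_pn^{-\alpha/2}$. By Theorem 2,

$$|b_n|/\hat V_n^{1/2}\asymp_pn^{1/2-3\alpha/4}.$$

Hence, for every $\alpha<2/3$, the $t$-test rejects the true value with probability tending to one. This includes the interval $(1/2,2/3)$, on which Theorem 1 applies. Also $n^{(1-\alpha)/2}|b_n|\asymp_pn^{1/2-\alpha}$, so (3.2) fails for $\alpha\le1/2$. Thus, for $\alpha_p=1/2$, neither the condition of Theorem 1 nor (3.5) can be relaxed.

**Example 2 (joint independence).** Keep the regressors and errors of Example 1, but take $\mu_i=0$ and $\eta_i=\epsilon_i=S\,h(F_d(d_i))$. Here $h(t)=t^{-1/5}-(1-t)^{-1/5}$, and $S$ is a single independent sign, equal to $\pm1$ with equal probabilities. Since $h(1-t)=-h(t)$, the $\eta_i$ are independent and identically distributed. They have finite fourth moments and satisfy $E(\eta_i\mid d_i)=0$. Only the independence of the pairs fails.

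With probability tending to one, every unit with $w_i<1$ has $S\eta_i\ge cn^{\alpha/10}$, and the count in Example 1 gives $|n^{-1}\sum(1-w_i)\eta_i|\ge cn^{-2\alpha/5}$. Meanwhile $n^{-1}\sum\eta_i=O_p(n^{-1/2})$, and the bound (A.5) on the errors still holds. The left side of (3.2) therefore diverges for $1/2<\alpha<5/9$.

## 4 Conclusions

The limit theorem for the TMG estimator follows from one bound on the fraction of trimmed units and elementary second-moment bounds, because its limiting variance is always zero. The theorem is thus a statement that the estimation error is $o_p(n^{-(1-\alpha)/2})$. Under Assumption 4, PY's standard errors have the correct order, and the usual tests are valid when $\alpha<1$ satisfies (3.5). That condition is stricter than $\alpha>1/(1+2\alpha_p)$.

## References

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

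Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Dorn, J. (2026). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Ma, X. and J. Wang (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

Pesaran, M. H. and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68, 79–113.

Pesaran, M. H. and L. Yang (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680, first posted October 2023. Numbering refers to the version of October 2026.

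Sasaki, Y. and T. Ura (2026). Slow movers in panel data. arXiv:2110.12041.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

## Mathematical Appendix

### A.1 Proof of Theorem 1

We bound the three terms of (3.1) in turn. The three steps hold for every $\alpha>0$.

*Step 1 (trimming).* Let $\pi_n$ be the fraction of units with $d_i\le a_n$. With probability tending to one, $a_n\le2Cn^{-\alpha}$. The fraction of units with $d_i\le2Cn^{-\alpha}$ has mean $F_d(2Cn^{-\alpha})=O(n^{-\alpha\alpha_p})$, so Markov's inequality gives $\pi_n=O_p(n^{-\alpha\alpha_p})$. Since $0\le1-w_i\le1\{d_i\le a_n\}$ and $\|\mu_i\|\le K$,

$$\bar w_n\to_p1,\qquad b_n=O_p(n^{-\alpha\alpha_p}). \tag{A.1}$$

*Step 2 (slopes).* The $\mu_i$ are independent and bounded, with zero means. Given $D$, the $w_i$ are constants in $[0,1]$ and the $\epsilon_i$ are independent with zero means. Hence $E\|\sum\mu_i\|^2\le Kn$ and $E\|\sum w_i\epsilon_i\|^2\le Kn$, so that

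$$n^{-1}\sum(\mu_i+w_i\epsilon_i)=O_p(n^{-1/2}). \tag{A.2}$$

*Step 3 (errors).* Put $r_i=\min(1,a_n/d_i)$ and $Z_i=\|A_i\|(\|u_i\|^2+\|H_i\|)$. By Assumption 1, $\|H_i\|\le K$ and, conditioning on $X_i$, $E(Z_i^p)\le K$. Since $a_nw_i^2/d_i=\min(a_n/d_i,\,d_i/a_n)\le r_i$, (2.2) gives

$$a_nw_i^2\|\xi_i\|^2\le r_iZ_i,\qquad \big\|a_n1\{d_i>a_n\}R_i'H_iR_i\big\|\le r_iZ_i. \tag{A.3}$$

For any $t>0$, we have $r_i\le t$ unless $a_n>t^2$ or $d_i\le t$. Therefore

$$E(r_i)\le t+\Pr(a_n>t^2)+F_d(t).$$

Letting $n\to\infty$ and then $t\downarrow0$ shows that $\max_{i\le n}E(r_i)\to0$. As $0\le r_i\le1$, Hölder's inequality yields

$$\rho_n:=\max_{i\le n}E(r_iZ_i)\le K\max_{i\le n}[E(r_i)]^{1-1/p}\to0. \tag{A.4}$$

The second bound in (A.3) now gives $V_\beta=0$. Given $X$, the vectors $a_n^{1/2}w_i\xi_i$ are independent with zero means, so the first bound gives

$$E\Big\|(a_n/n)^{1/2}\sum w_i\xi_i\Big\|^2=\frac1n\sum E\big(a_nw_i^2\|\xi_i\|^2\big)\le\rho_n\to0.$$

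Since $na_n=C_nn^{1-\alpha}$ and $C_n\to_pC>0$, this means that

$$n^{-1}\sum w_i\xi_i=o_p\big(n^{-(1-\alpha)/2}\big). \tag{A.5}$$

Inserting (A.1), (A.2) and (A.5) in (3.1),

$$n^{(1-\alpha)/2}\big(\hat\beta_{TMG}-\beta_0\big)=O_p\big(n^{[1-\alpha(1+2\alpha_p)]/2}\big)+O_p(n^{-\alpha/2})+o_p(1).$$

For $\alpha>1/(1+2\alpha_p)$ this tends to zero in probability. Since $V_\beta=0$, this is (3.2). ∎

### A.2 Proof of Theorem 2

We use two standard results for independent variables with zero means.

- *Lyapunov's theorem.* If the vectors $Y_{ni}$ satisfy $\sum\operatorname{Var}(Y_{ni})=I$ and $\sum E\|Y_{ni}\|^{2p}\to0$ for some $p>1$, then $\sum Y_{ni}\to_dN(0,I)$.
- *The inequality of von Bahr and Esseen (1965).* For scalars $Y_i$ and $1\le p\le2$, $E|\sum Y_i|^p\le2\sum E|Y_i|^p$.

Let $a=Cn^{-\alpha}$, and define

$$\omega_i=\min(1,d_i/a),\qquad e_i=\mu_i+\omega_i(\epsilon_i+\xi_i),\qquad \Sigma_n=n^{-1}\sum E(e_ie_i').$$

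The $e_i$ are independent with zero means.

*Step 1 (moments).* Put $s_n=E(\omega_1^2/d_1)$. The event $\{d_1\le a\}$ contributes between $0$ and $F_d(a)/a$ to $s_n$. By Fubini's theorem, its complement contributes $\int_a^\infty t^{-2}[F_d(t)-F_d(a)]\,dt$. By Assumption 4(b), there is a constant $L>1$ with $F_d(La)\ge2F_d(a)$ for all large $n$. Hence

$$\frac12\int_{La}^\infty t^{-2}F_d(t)\,dt\le s_n\le\int_a^\infty t^{-2}F_d(t)\,dt,$$

and so $s_n\asymp v_n$. The truncated mean $E(\omega_1^2d_1^{-1}1\{d_1\le t_0\})$ is positive, non-decreasing in $n$, and within $1/t_0$ of $s_n$. It is therefore also $\asymp v_n$.

By Assumption 4(a), $\omega_i\xi_i$ is uncorrelated with $\mu_i+\omega_i\epsilon_i$. Using (2.2) and Assumption 4(c),

$$E(e_ie_i')\succeq E(\omega_i^2R_i'H_iR_i)\succeq cE(\omega_i^2A_i/d_i)\succeq cv_nI_{k'}.$$

For an upper bound, let $q\in\{1,p\}$. Splitting at $d_i=t_0$ and using $\omega_i^2/d_i\le1/a$,

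$$E\|\omega_i\xi_i\|^{2q}\le KE\big[(\omega_i^2/d_i)^q\|A_i\|^q\big]\le Ka^{1-q}s_n+K. \tag{A.6}$$

Since $\mu_i$ is bounded and $E\|\epsilon_i\|^4\le K$, it follows that

$$cv_nI_{k'}\preceq\Sigma_n\preceq Kv_nI_{k'},\qquad (nv_n)^{-p}\sum E\|e_i\|^{2p}\le K(n^{1-\alpha}v_n)^{1-p}\to0.$$

Apply Lyapunov's theorem to $(n\Sigma_n)^{-1/2}e_i$, and the von Bahr–Esseen inequality to the centred entries of $e_ie_i'/(nv_n)$. This gives

$$(n\Sigma_n)^{-1/2}\sum e_i\to_dN(0,I_{k'}),\qquad n^{-1}\sum e_ie_i'=\Sigma_n+o_p(v_n). \tag{A.7}$$

*Step 2 (estimated threshold).* The ratio $w_i/\omega_i=\max(d_i,a)/\max(d_i,a_n)$ lies between $1$ and $C/C_n$. Thus $w_i-\omega_i=\theta_n\gamma_i$, where $\theta_n=|C/C_n-1|\to_p0$ and $\gamma_i$ is a function of $D$ with $|\gamma_i|\le\omega_i$.

Put $f_i=\gamma_i(\epsilon_i+\xi_i)$. Condition on $D$ for the terms in $\epsilon_i$ and on $X$ for the terms in $\xi_i$, as in sub-section A.1. Then (A.6) with $q=1$ shows that $E\|\sum f_i\|^2$ and $\sum E\|f_i\|^2$ are both at most $Knv_n$. By (3.1),

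$$\bar w_n\big(\hat\beta_{TMG}-\beta_0-b_n\big)=\frac1n\sum(e_i+\theta_nf_i)=\frac1n\sum e_i+o_p\big((v_n/n)^{1/2}\big).$$

Together with (A.1) and (A.7), this gives

$$(\Sigma_n/n)^{-1/2}\big(\hat\beta_{TMG}-\beta_0-b_n\big)\to_dN(0,I_{k'}). \tag{A.8}$$

In particular $\hat\beta_{TMG}\to_p\beta_0$, since $v_n/n\to0$.

*Step 3 (variance estimator).* We have $w_i\hat\beta_i-\hat\beta_{TMG}=e_i+\Delta_i$, where

$$\Delta_i=\theta_nf_i-(1-w_i)(\beta_0+\mu_i)-\big(\hat\beta_{TMG}-\beta_0\big).$$

Since $v_n\ge1$ for large $n$,

$$n^{-1}\sum\|\Delta_i\|^2\le\theta_n^2O_p(v_n)+K\pi_n+3\|\hat\beta_{TMG}-\beta_0\|^2=o_p(v_n).$$

The Cauchy–Schwarz inequality, (A.1) and (A.7) then give $n\hat V_n=\Sigma_n+o_p(v_n)$. The eigenvalues of $\Sigma_n/v_n$ stay in a compact subinterval of $(0,\infty)$. Hence those of $\hat V_n$ are $\asymp_pv_n/n$, and $\hat V_n^{-1/2}(\Sigma_n/n)^{1/2}\to_pI_{k'}$. Now (3.4) follows from (A.8).

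Finally, by (A.1), $\hat V_n^{-1/2}b_n=O_p(n^{1/2-\alpha\alpha_p}v_n^{-1/2})$. This is $O_p(n^{[1-\alpha(1+\alpha_p)]/2})$ if $\alpha_p<1$, and $O_p(n^{1/2-\alpha\alpha_p})$ if $\alpha_p\ge1$. In both cases it tends to zero in probability under (3.5). ∎
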